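# A Mean Value Proof for Worst-Case Adaptive Submodular Cover

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we revisit the theorem of Yuan and Tang (2022) that the density-greedy policy is a $(\ln(Q/\eta)+1)$-approximation for worst-case adaptive submodular cover. Here $Q$ is the target utility and $\eta$ is the gap below it. Their proof builds an adversarial realization item by item and analyzes randomized truncations of the greedy policy. Our proof uses neither device. We minimize utility minus a multiple of cost over the nodes of the optimal decision tree, and minimality gives the required item. A standard one-line sum finishes the proof, for arbitrary positive real costs. The same lemma also yields their $(1-1/\mathrm e)/2$ guarantee under a budget.

## 1. Introduction

This paper concerns the cost of reaching a target utility when the states of items are hidden. A policy pays for an item, sees its state, and decides what to buy next. It is judged by the most it can be made to spend. For example, a technician who runs checks until a fault is located may need a guarantee on the longest possible search.

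Much of the literature instead measures expected cost under a known prior (Golovin and Krause 2011, Al-Thani et al. 2022). For worst-case cost, Yuan and Tang (2022, Theorem 2) proved that a greedy policy is within a factor $\ln(Q/\eta)+1$ of optimal when the utility is worst-case submodular in the sense of Tang (2021). The heart of the matter is a progress inequality: some item is guaranteed to gain, per unit cost, at least the missing utility divided by the optimal cost.

Our contribution is a shorter proof of this inequality, modeled on the textbook proof of the mean value theorem. On the optimal decision tree, subtract from the utility a multiple of the cost, chosen so that no leaf has a smaller value than the root. The difference then attains its minimum at an internal node. No outcome of the item selected there can lower the value, so that item makes enough progress in every outcome.

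**Additional related works.** The closest arguments all construct an adversary. Guillory and Bilmes (2010), building on work in query learning, define an oracle that gives the least useful answer to each question. Sabato (2016, Section 4.1) follows a least favorable run and averages along it. Both assume submodularity on all sets of item–state pairs. Tang (2021) constructs a least favorable realization for worst-case submodular functions, and Yuan and Tang reuse that construction. The passage from a progress inequality to a logarithmic ratio is classical for set cover, and Sabato gives it for adaptive policies with real costs. We claim no novelty for that step or for the inequality itself. Szyfelbein (2026) gives a simple logarithmic approximation for optimal decision trees, but it uses a different algorithm and does not imply the theorem studied here.

## 2. Preliminaries

### 2.1. Items and States

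Let $E$ be a set of $n$ items with real costs $c(e)>0$, and let $O$ be a set of states. We take $O$ to be finite; the remark after Theorem 1 removes this assumption. A *realization* is a map $\phi:E\to O$, and $U^+$ is the set of realizations of positive probability.

A *partial realization* $\psi$ is the restriction of some $\phi\in U^+$ to a set $\mathrm{dom}(\psi)\subseteq E$. We view it as a set of item–state pairs and write $c(\psi)$ for the total cost of its items. Two partial realizations are *compatible* if their union is a partial realization. The set $O(e,\psi)$ consists of the states $o$ for which $\psi\cup\{(e,o)\}$ is a partial realization.

### 2.2. Policy and Worst-Case Submodularity

A deterministic *policy* $\pi$ looks at the partial realization observed so far and either stops or selects a new item. A *history* of $\pi$ is an observation that it reaches under some $\phi\in U^+$. The histories form a decision tree whose root is $\emptyset$ and whose *leaves* are the histories at which $\pi$ stops.

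The utility $f(S,\phi)\ge0$ is assumed to have *minimal dependency*: $f(\mathrm{dom}(\psi),\phi)$ is the same for all $\phi\in U^+$ containing $\psi$. We call this value $f(\psi)$. The worst-case utility and cost of a policy are therefore
$$
f_{wc}(\pi)=\min_{\text{leaves }\sigma}f(\sigma),\qquad c_{wc}(\pi)=\max_{\text{leaves }\sigma}c(\sigma).
$$
The worst-case marginal utility of an item is
$$
\Delta_{wc}(e\mid\psi)=\min_{o\in O(e,\psi)}f(\psi\cup\{(e,o)\})-f(\psi).
$$

**Definition 1** (Tang 2021). The function $f$ is *worst-case monotone* if $\Delta_{wc}$ is nonnegative. It is *worst-case submodular* if $\Delta_{wc}(e\mid\psi)\ge\Delta_{wc}(e\mid\psi')$ whenever $\psi\subseteq\psi'$ and $e\notin\mathrm{dom}(\psi')$.

We assume both properties throughout. For $\psi\subseteq\psi'$ and every $e\in E$, they give
$$
f(\psi)\le f(\psi')\qquad\text{and}\qquad\Delta_{wc}(e\mid\psi)\ge\Delta_{wc}(e\mid\psi'). \tag{1}
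$$
For the first inequality, add the pairs of $\psi'\setminus\psi$ one at a time. The second holds also for $e\in\mathrm{dom}(\psi')$, because its right side is then zero.

## 3. Problem Formulation

Suppose that $f(E,\phi)=Q>0$ for every $\phi\in U^+$, so that $f(\psi)\le Q$ always. A policy is *feasible* if $f_{wc}(\pi)=Q$. The cover problem asks for a feasible policy $\pi^*$ of least worst-case cost $c^*=c_{wc}(\pi^*)$.

As Yuan and Tang note, a threshold $Q\le\min_\phi f(E,\phi)$ can be handled by passing to $\min\{f,Q\}$. This preserves our assumptions. Minimal dependency is clear, and the new worst-case marginal utility is $\min\{\Delta_{wc}(e\mid\psi),\max\{Q-f(\psi),0\}\}$, which is nonnegative and, by (1), nonincreasing in $\psi$.

## 4. Algorithm Design and Analysis

We analyze the policy of Yuan and Tang without change. Ties are broken arbitrarily.

> **Algorithm 1: Density-greedy policy $\pi^g$.** Start with $\psi=\emptyset$. While $f(\psi)<Q$, select an item $e$ maximizing $\Delta_{wc}(e\mid\psi)/c(e)$, observe its state $o$, and add $(e,o)$ to $\psi$.

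The main theorem rests on one lemma.

**Lemma 1.** *Let $\pi$ be a policy and $\psi$ a partial realization with $f(\psi)<f_{wc}(\pi)$. Then some item $e$ satisfies*
$$
\frac{\Delta_{wc}(e\mid\psi)}{c(e)}\ \ge\ \lambda:=\frac{f_{wc}(\pi)-f(\psi)}{c_{wc}(\pi)}.
$$

*Proof.* Since $f(\emptyset)\le f(\psi)<f_{wc}(\pi)$, the root of $\pi$ is not a leaf, and $c_{wc}(\pi)>0$. On the histories $\sigma$ of $\pi$ that are compatible with $\psi$, define
$$
g(\sigma)=f(\psi\cup\sigma)-\lambda\,c(\sigma).
$$
At a leaf, (1) gives $g(\sigma)\ge f_{wc}(\pi)-\lambda\,c_{wc}(\pi)=f(\psi)=g(\emptyset)$. So $g$ has a minimizer $\sigma$ that is not a leaf. Let $e$ be the item that $\pi$ selects at $\sigma$. For every $o\in O(e,\psi\cup\sigma)$, the set $\sigma\cup\{(e,o)\}$ is again a history compatible with $\psi$, so
$$
0\le g(\sigma\cup\{(e,o)\})-g(\sigma)=f(\psi\cup\sigma\cup\{(e,o)\})-f(\psi\cup\sigma)-\lambda\,c(e).
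$$
Hence $\lambda\,c(e)\le\Delta_{wc}(e\mid\psi\cup\sigma)\le\Delta_{wc}(e\mid\psi)$, where the last inequality is (1). $\square$

We can now prove the main theorem.

**Theorem 1** (Yuan and Tang 2022, Theorem 2). *Let $f$ be worst-case monotone and worst-case submodular, with minimal dependency. Let $\eta>0$ be such that $f(\psi)>Q-\eta$ implies $f(\psi)=Q$ for every partial realization $\psi$. Then $\pi^g$ is feasible and*
$$
c_{wc}(\pi^g)\le\Big(\ln\frac Q\eta+1\Big)c^*.
$$

*Proof.* If $f(\emptyset)=Q$, both costs are zero. Otherwise fix $\phi\in U^+$. Let $e_t$ be the $t$-th item selected by $\pi^g$, let $\psi_t$ be the observation after $t$ items, and put $r_t=Q-f(\psi_t)\ge0$. While $r_{t-1}>0$, the greedy rule and Lemma 1 with $\pi=\pi^*$ give
$$
r_{t-1}-r_t\ \ge\ \Delta_{wc}(e_t\mid\psi_{t-1})\ \ge\ \frac{c(e_t)}{c^*}\,r_{t-1}\ >\ 0. \tag{2}
$$
Thus each selected item is new, and the policy stops after $T\le n$ steps with $r_T=0$. This proves feasibility. Moreover,
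$$
\sum_{t=1}^{T}\frac{c(e_t)}{c^*}
\le\sum_{t=1}^{T}\Big(1-\frac{r_t}{r_{t-1}}\Big)
\le1+\sum_{t=1}^{T-1}\ln\frac{r_{t-1}}{r_t}
=1+\ln\frac{r_0}{r_{T-1}}
\le1+\ln\frac Q\eta .
$$
The first inequality is (2), the second uses $1-x\le\ln(1/x)$, and the third uses $r_0\le Q$ and $r_{T-1}\ge\eta$. $\square$

**Remark.** If $O$ is infinite, $g$ need not attain its minimum. In Lemma 1, take instead a longest compatible history $\sigma$ with $g(\sigma)<g(\emptyset)$, or $\sigma=\emptyset$ if there is none. This $\sigma$ is not a leaf, and each compatible child has value at least $g(\emptyset)\ge g(\sigma)$. The rest of the proof is unchanged.

**Comparison with earlier proofs.** The original proof divides costs into integer virtual slots, defines randomized truncations of a policy, computes their increments in two cases, and rounds up the last item. One can already avoid this machinery by combining Tang's adversary with the summation in Sabato (2016). That combination is the simplest proof we know how to assemble from earlier work.

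It still has to construct a realization by induction, apply submodularity to every item on the resulting path, telescope the gains, and average them to extract one good item. Lemma 1 replaces these four steps by the choice of a minimizer. Its proof constructs no realization, contains no sum, and applies submodularity once.

## 5. Worst-Case Maximization Problem

Lemma 1 also gives the companion result of Yuan and Tang. Let $B$ be a budget with $c(e)\le B$ for all items, and let $\pi^*$ now maximize $f_{wc}$ subject to $c_{wc}\le B$. The budgeted policy $\pi^g$ follows the greedy rule until its next choice would exceed the budget. It may also stop once no item has positive worst-case marginal utility. Put $D=\max_e\Delta_{wc}(e\mid\emptyset)$, and let $\pi^a$ be the better of $\pi^g$ and a single item attaining $D$.

**Theorem 2** (Yuan and Tang 2022, Theorem 4). *Under the assumptions of Section 2,*
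$$
f_{wc}(\pi^a)\ge\frac{1-1/\mathrm e}{2}\,f_{wc}(\pi^*).
$$

*Proof.* Put $q=f_{wc}(\pi^*)$. Since $2f_{wc}(\pi^a)\ge f_{wc}(\pi^g)+D$, it suffices to show that $f(\psi_T)+D\ge(1-1/\mathrm e)q$ for every complete run $\psi_0,\dots,\psi_T$ of $\pi^g$.

We may assume $f(\psi_T)<q$. By Lemma 1, some item then has positive worst-case marginal utility at $\psi_T$, so the run ended because the next choice $e_{T+1}$ did not fit. Put $r_t=q-f(\psi_t)>0$ for $t\le T$, and $r_{T+1}=r_T-\Delta_{wc}(e_{T+1}\mid\psi_T)$. Lemma 1 and $c_{wc}(\pi^*)\le B$ give
$$
r_t\le\Big(1-\frac{c(e_t)}B\Big)r_{t-1}\le\exp\Big(-\frac{c(e_t)}B\Big)r_{t-1}\qquad(1\le t\le T+1).
$$
These $T+1$ costs add up to more than $B$, so $r_{T+1}\le r_0/\mathrm e\le q/\mathrm e$. By (1), $D\ge\Delta_{wc}(e_{T+1}\mid\psi_T)$. Therefore $f(\psi_T)+D\ge q-r_{T+1}\ge(1-1/\mathrm e)q$. $\square$
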